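# The Network Effect After Network-Based Screening: A Limit Law for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Network-based sure independence screening (NW-SIS) keeps $s$ out of $p$ features, and the network effect is then estimated from the same $n$ observations. We derive the limiting distribution of this estimator when $s\to\infty$, $\limsup s/n<1$, $p\ge n$ and $\log p=o(n)$. We assume Gaussian predictors and errors, a sparse and detectable signal, and a network that identifies the effect at the root-$n$ rate. Outside a small set, the predictors are either independent, or have a well-conditioned covariance with $p$ above a large power of $n$. The spurious features kept by NW-SIS cause no first-order bias, but they inflate the variance by a factor of order $1+\min\{s\log^2(ep/s)/n,\ n/s\}$. Hence the root-$n$ rate holds for small models, can fail for intermediate ones, and returns when $s$ is proportional to $n$. For $p=n^a$ with $a>1$, the customary size $n/\log n$ gives the worst order. We provide a confidence interval that is valid over the whole range. In contrast, when $s\log(p/s)/n\to\infty$, ordinary marginal screening drives the estimate of a nonzero network effect to zero.

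*Key words and phrases:* Feature Screening, Network Autoregression, Post-Screening Inference, Spurious Correlation.

## 1. Introduction

Responses collected on a network tend to move together. The activity of a user is related to that of her friends, and the return of a stock is related to the returns of firms with the same shareholders. The network autoregression model summarizes this dependence by one parameter, the network effect $\rho$. For a given set of covariates, its quasi-maximum likelihood estimator (QMLE) is well understood. Lee (2004) established the asymptotic theory. Gupta and Robinson (2018) allowed the number of parameters to increase, and Martellosio and Hillier (2020) studied a score adjustment for models with many covariates.

When there are more covariates than nodes, the covariates are usually screened first. Sure independence screening (SIS; Fan and Lv, 2008) ranks them by marginal correlation and commonly keeps about $n/\log n$ of them. For network data, Huang, Zhu, Li and Wang (2021) proposed NW-SIS, which ranks a feature by its multiple correlation with the response and its network lag. They proved screening consistency. They also showed that, for $\log p=O(n^\xi)$, the QMLE is $\sqrt n$-consistent in a given model that covers the true one and has size $o(n^{(1-\xi)/3})$.

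A list of top-ranked features, however, consists mostly of noise variables that were chosen because they fit the data. In linear regression, Fan, Guo and Hao (2012) showed that such variables bias the estimated error variance, by an amount that can reach the order $s\log p/n$. Fan, Shao and Zhou (2018) studied the distribution of the maximum spurious correlation. Known remedies include sample splitting (Fan, Guo and Hao, 2012), conditioning on the selection event (Lee and Taylor, 2014), and double selection with roughly $s\log p=o(\sqrt n)$ controls (Belloni, Chernozhukov and Hansen, 2014). These results concern independent responses. To our knowledge, the distribution of the QMLE after NW-SIS has not been studied in the presence of many spurious features.

This leads to two questions. How many features can NW-SIS keep before the estimate of $\rho$ deteriorates? Does its particular screening measure matter for the answer? We settle both for a class of Gaussian designs. NW-SIS treats all directions in a certain plane equally, so the effects of the spurious features have random signs and largely cancel. The estimator is asymptotically normal and correctly centered, even when $s$ is proportional to $n$. Its variance is explicit and need not be monotone in $s$. Screening in one fixed direction, as SIS does, produces a bias instead.

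Section 2 describes the setting and states the results. Section 3 evaluates the variance formula numerically, and Section 4 concludes. The proofs are collected in the Supplementary Materials.

## 2. Estimation After Network-Based Screening

### 2.1 Model and Notations

Let $W\in\mathbb R^{n\times n}$ be a nonrandom row-normalized adjacency matrix with zero diagonal. The model is
$$Y=\rho WY+\mathbb X\beta+\mathcal E, \tag{2.1}$$
where $\mathbb X=(X_{ij})\in\mathbb R^{n\times p}$ has columns $\mathbb X_j$. Its rows have covariance $\Sigma$, and the errors have variance $\sigma^2$. The parameter $\rho$ is a fixed interior point of $\Theta=[-\bar\rho,\bar\rho]$, where $\bar\rho<1$. The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$.

Write $S_r=I_n-rW$, $G=WS_\rho^{-1}$ and $Z=S_\rho Y=\mathbb X\beta+\mathcal E$. The network enters the results through
$$\kappa=n^{-1}\mathrm{tr}(G),\qquad g=n^{-1}\mathrm{tr}(G^2)-\kappa^2,\qquad h=n^{-1}\mathrm{tr}(G^\top G)-\kappa^2 .$$
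Let $\theta=\beta^\top\Sigma\beta/\sigma^2$ and $\mu_j=\mathrm{corr}(X_{ij},Z_i)$. These quantities may depend on $n$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $c$ for positive constants.

### 2.2 The Post-Screening Estimator

With $\widetilde Y=(Y,WY)$, the NW-SIS measure is
$$\widehat{\mathbf R}_j^2=\frac{\mathbb X_j^\top\widetilde Y(\widetilde Y^\top\widetilde Y)^{-1}\widetilde Y^\top\mathbb X_j}{\mathbb X_j^\top\mathbb X_j}.$$
For a nonrandom $s$, let $\widehat{\mathcal M}$ index its $s$ largest values. For a model $\mathcal M$, let $P_{\mathcal M}$ be the projection onto the columns of $\mathbb X_{\mathcal M}$. The profile log-likelihood is
$$\ell_{\mathcal M}(r)=\log|S_r|-\frac n2\log\|(I_n-P_{\mathcal M})S_rY\|^2. \tag{2.2}$$
We study $\widehat\rho=\arg\max_{r\in\Theta}\ell_{\widehat{\mathcal M}}(r)$. Throughout,
$$L=\log(p/s),\qquad L_1=L+1 .$$

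**Remark 1.** The mechanism can be described informally. Every vector $S_rY$ lies in the plane spanned by $Y$ and $WY$. A spurious feature reduces the residual sum of squares along one direction of this plane, and pulls the estimate toward that direction. Under NW-SIS the direction is uniformly distributed, so the $s$ pulls add up like a random walk. Once $sL$ exceeds $n$, the spurious features dominate the fit, and further features only make it more nearly isotropic. An isotropic reduction changes (2.2) by a constant. The error therefore first grows with $s$ and then shrinks.

### 2.3 Theoretical Properties

We use the following conditions.

(C1) (Normality) The rows of $\mathbb X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a positive definite correlation matrix. The error $\mathcal E\sim N(0,\sigma^2I_n)$ is independent of $\mathbb X$, and $\theta$ is bounded away from $0$ and $\infty$.

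(C2) (Divergence Speed) $p\ge n$, $\log p=o(n)$, $s\to\infty$ and $\limsup s/n<1$.

(C3) (Network Structure) $\|W\|$ and $\sup_{r\in\Theta}\|S_r^{-1}\|$ are bounded, and for all $r\in\Theta$,
$$D(r):=\tfrac12\log\big(n^{-1}\|S_rS_\rho^{-1}\|_F^2\big)-n^{-1}\log|S_rS_\rho^{-1}|\ \ge\ c(r-\rho)^2 .$$

(C4) (Minimum Signal) $\min_{j\in\mathcal M_T}n\mu_j^2/\log p\to\infty$.

(C5) (Sparsity) There is a nonrandom set $\mathcal A\supset\mathcal M_T$ with $|\mathcal A|=o\{\min(s,\sqrt n)\}$ for which one of the following holds.

- (C5.1) (Independence) $\Sigma_{jk}=0$ whenever $j\notin\mathcal A$ and $k\ne j$.
- (C5.2) (Bounded Spectrum) The eigenvalues of $\Sigma$ lie in $[\tau,1/\tau]$ for a fixed $\tau\in(0,1/2]$, and $\max_{j\notin\mathcal A}n\mu_j^2\le(\log p)/4$. Moreover $p\ge n^{a_\tau}$, where $a_\tau$ is a sufficiently large constant depending only on $\tau$.

Condition (C1) is stronger than the sub-Gaussian assumption of Huang et al. (2021), and the proofs rely on it. Condition (C2) allows model sizes proportional to $n$. Condition (C4) ensures sure screening, and lets the marginal correlations tend to zero.

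Condition (C3) is an identification condition of the type used by Lee (2004). It holds for every undirected network with degrees between $1$ and a constant $d_{\max}$. In that case $W$ is similar to a symmetric matrix through a well-conditioned diagonal matrix, which gives the norm bounds. The eigenvalues of $W$ have mean $0$ and mean square at least $1/d_{\max}$. So the eigenvalues $b_i$ of $S_rS_\rho^{-1}$ lie in a fixed compact subset of $(0,\infty)$ and have empirical variance at least $c(r-\rho)^2$. The bound on $D(r)$ follows from $\|S_rS_\rho^{-1}\|_F^2\ge\sum b_i^2$ and strong concavity of the logarithm.

In (C5.2), the bound on $p$ is automatic when $\log p\asymp n^\xi$ with $\xi>0$. Under (C4), a suitable $\mathcal A$ exists if, for example, $\sum_j|\mu_j|=O(1)$ and $s\ge\sqrt n$. No particular correlation pattern is required, because of the following result.

**Proposition 1.** *Assume (C1)–(C3) and (C5) with (C5.2). Define $c_n$ by $(1-c_n)^{(n-2)/2}=n^2/p$, and let $J=\{j\notin\mathcal A:\widehat{\mathbf R}_j^2\ge c_n\}$. Replace the columns outside $\mathcal A$ by independent $N(0,I_n)$ vectors, independent of $(\mathbb X_{\mathcal A},\mathcal E)$. Then the law of $(\mathbb X_{\mathcal A},\mathcal E,J,\mathbb X_J)$ changes by $o(1)$ in total variation.*

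Asymptotic independence of Gaussian extremes is classical (Berman, 1964), and Hero and Rajaratnam (2011) obtained Poisson limits for counts in correlation screening. Here we need the joint law of about $n^2$ entire columns. The proof is in Section S2.

To state the main result, define
$$\gamma_n=\frac{n\theta}{n+sL},\qquad \mathcal I_n=g+h+h\gamma_n,$$
$$\Delta_n=\frac{s\gamma_n}{n-s}+\frac{ns}{2(n+sL)^2}\Big(1+\frac{n+s}{n-s}L_1^2\Big). \tag{2.3}$$

**Theorem 1.** *Under (C1)–(C5),*
$$\sqrt{n/V_n}\,(\widehat\rho-\rho)\to_d N(0,1),\qquad\text{where}\quad V_n=\frac1{\mathcal I_n}+\frac{h\Delta_n}{\mathcal I_n^2}.$$

The proof is in Section S3. For comparison, the QMLE based on $\mathcal M_T$ has asymptotic variance $V_n^*=1/(g+h+h\theta)$. Screening thus has two costs. It reduces the effective signal-to-noise ratio from $\theta$ to $\gamma_n$. It also adds the term $\Delta_n$, which the curvature of the likelihood does not reflect.

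**Corollary 1.** *Under (C1)–(C5), the following hold.*

*(a) $V_n\asymp1+\min(sL_1^2/n,\ n/s)$. Hence $\widehat\rho$ is $\sqrt n$-consistent if and only if this minimum is bounded.*

*(b) $V_n/V_n^*\to1$ if and only if $sL_1^2=o(n)$.*

*(c) Let $p\ge n^a$ for a fixed $a>1$. Then $V_n=O(\log p)$, and this order is attained exactly when $s\asymp n/\log p$. For $s=\lfloor n/\log n\rfloor$, we have $V_n\asymp\log n$.*

*(d) If $s/n\to\alpha\in(0,1)$ and $p/n\to\infty$, then $\gamma_n\to0$ and $\Delta_n\to(1+\alpha)/\{2\alpha(1-\alpha)\}$.*

By (c) and (d), keeping $n/\log n$ features loses the root-$n$ rate, whereas keeping $n/2$ features retains it.

**Remark 2.** Let $\log p\asymp n^\xi$ with $0<\xi<1$, and let $s=o(n)$. Then the exact condition for $\sqrt n$-consistency is $s=O(n^{1-2\xi})$. For $\xi<2/5$, this range is wider than the range $o(n^{(1-\xi)/3})$ of Huang et al. (2021), even though the model is now selected from the data. For $\xi>2/5$, it shows that their Theorem 2, which is stated for a given model, does not extend to the top-$s$ model. An example is an odd cycle with $\Sigma=I_p$, one fixed nonzero coefficient, and $1+n^{1-2\xi}\ll s\ll n^{(1-\xi)/3}$.

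### 2.4 Confidence Intervals

Let $\widehat{\mathcal I}=-\ell''_{\widehat{\mathcal M}}(\widehat\rho)/n$ be the observed information. Let $\widehat g$ and $\widehat h$ be $g$ and $h$ evaluated at $\widehat\rho$. Let $\widehat\Delta$ be (2.3) with $\gamma_n$ replaced by $(\widehat{\mathcal I}-\widehat g-\widehat h)/\widehat h$, and put
$$\widehat V=1/\widehat{\mathcal I}+\widehat h\widehat\Delta/\widehat{\mathcal I}^2 .$$

**Corollary 2.** *Assume (C1)–(C5) and fix $z>0$. The coverage probability of $\widehat\rho\pm z(\widehat V/n)^{1/2}$ tends to $2\Phi(z)-1$. That of the usual interval $\widehat\rho\pm z(n\widehat{\mathcal I})^{-1/2}$ is*
$$2\Phi\big\{z(1+h\Delta_n/\mathcal I_n)^{-1/2}\big\}-1+o(1).$$
*The latter tends to the nominal level if and only if $sL_1^2=o(n)$. It tends to zero if $s=\lfloor n/\log n\rfloor$ and $p\ge n^a$ for a fixed $a>1$.*

The corrected interval needs neither sample splitting nor an estimate of $\Sigma$.

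### 2.5 Comparison With One-Directional Screening

Given a pilot value $r_0\in\Theta$, one could instead keep the $s$ features with the largest $|\mathbb X_j^\top S_{r_0}Y|/\|\mathbb X_j\|$. Ordinary SIS is the case $r_0=0$. Let $\check\rho$ maximize (2.2) over $\Theta$ for the resulting model, and let $\lambda_n=2sL/(n-s)$.

**Theorem 2.** *Assume (C1)–(C5) and $p/n\to\infty$.*

*(a) Let $r_0$ be fixed, with $d_0=r_0-\rho\ne0$. If $\lambda_n\to0$, then*
$$\check\rho-\rho=\frac{hd_0(1-d_0\kappa)}{\{(1-d_0\kappa)^2+d_0^2h\}(g+h+h\theta)}\,\lambda_n\{1+o_p(1)\}+O_p(n^{-1/2}).$$
*If $\lambda_n\not\to0$, then $\check\rho$ is inconsistent. If $\lambda_n\to\infty$, then $\check\rho\to_p r_0$. In particular, $\check\rho$ is $\sqrt n$-consistent if and only if $sL=O(\sqrt n)$.*

*(b) If $r_0$ is the covariate-free QMLE $\widehat\rho_0=\arg\max_{r\in\Theta}\ell_\emptyset(r)$, then $\check\rho-\rho=O_p(n^{-1/2})$.*

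The proof is in Section S4. Suppose that $\rho\neq0$, $s=\lfloor n/\log n\rfloor$ and $\log p/\log n\to\infty$. Then the estimate after SIS converges to zero, although every relevant feature is retained. The estimate after NW-SIS converges to $\rho$ at the rate $(\log n/n)^{1/2}$. Part (b) gives a screening rule that removes the remaining logarithmic factor.

## 3. Numerical Illustration

If $W$ is symmetric, then $g=h$. In that case neither $V_n/V_n^*$ nor the limiting coverage depends on $W$ or $\rho$. Table 1 evaluates them for $\theta=1$. The entries come from the asymptotic formulas and are not simulation results.

Table 1: Variance ratio and coverage of the usual 95% interval.

| $n$ | $p$ | $s$ | $\Delta_n$ | $V_n/V_n^*$ | Coverage |
|---|---|---|---|---|---|
| 500 | 5,000 | 10 | 0.5 | 1.2 | 93% |
| 500 | 5,000 | 80 | 1.2 | 1.7 | 90% |
| 500 | 5,000 | 200 | 1.9 | 2.2 | 86% |
| 10,000 | $e^{\sqrt n}$ | 10 | 4.1 | 2.5 | 79% |
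| 10,000 | $e^{\sqrt n}$ | 100 | 12.4 | 7.1 | 58% |
| 10,000 | $e^{\sqrt n}$ | 4,000 | 2.8 | 3.6 | 79% |

The first three rows use dimensions from Huang et al. (2021), where the predicted undercoverage is already noticeable. The decrease of the variance with $s$ appears only for much larger $p$.

## 4. Conclusion

For the Gaussian designs considered here, the rotational symmetry of the NW-SIS measure turns selection bias into a variance that can be computed and estimated. This gives necessary and sufficient conditions on the model size for $\sqrt n$-consistency, for efficiency, and for validity of the usual interval.

Three cases are not covered. The first is non-Gaussian predictors, for which the symmetry is at best approximate. The second is correlated predictors with $p$ comparable to $n$, or with a factor structure. The third is a model size chosen from the data, for instance by an information criterion.

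## Supplementary Materials

### S1. Useful Lemmas

We use three known facts.

(F1) The singular values of an $N\times m$ standard normal matrix with $m\le N$ lie within $\sqrt m+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

(F2) If $A\sim W_m(N,I_m)$ with $N\ge m$, and $B$ is a fixed $m\times2$ matrix of rank two, then $(B^\top A^{-1}B)^{-1}\sim W_2\{N-m+2,(B^\top B)^{-1}\}$ (Muirhead, 1982, Theorem 3.2.11).

(F3) Let $\xi,\xi'$ be jointly Gaussian standard normal vectors with cross-covariance $tI$, where $0\le t\le1$. Then $P(\xi\in\mathcal C,\xi'\in\mathcal C)\le P(\xi\in\mathcal C)^{2/(1+t)}$ for every Borel set $\mathcal C$. This is hypercontractivity (Nelson, 1973).

By (F1) and (C2), $\max_{j\le p}|\,\|\mathbb X_j\|^2/n-1|=o_p(1)$. Write $\mathcal D=(\mathbb X_{\mathcal A},\mathcal E)$, which determines $Z$ and $Y$. Let $\bar Z=Z/\{\sigma^2(1+\theta)\}^{1/2}\sim N(0,I_n)$, and write $d=r-\rho$.

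Since $S_rS_\rho^{-1}=I_n-dG$, we have $n^{-1}\|S_rS_\rho^{-1}\|_F^2=(1-d\kappa)^2+d^2h$ and $D''(\rho)=g+h$. As $|g|\le h$, Condition (C3) gives $h\asymp g+h\asymp1$.

Next, $1-d\kappa$ is the average of $(1-rz)/(1-\rho z)$ over the eigenvalues $z$ of $W$. This function maps the closed unit disc to the disc whose real diameter has endpoints $(1\pm r)/(1\pm\rho)$. Hence
$$1-d\kappa\ge(1-\bar\rho)/2\qquad\text{for all } r\in\Theta. \tag{S.1}$$

Put $\tilde\kappa=Z^\top GZ/\|Z\|^2$ and $\tilde h=\|GZ\|^2/\|Z\|^2-\tilde\kappa^2$. The form $\bar Z^\top(G-\kappa I_n)\bar Z$ is a sum of independent centered $\chi_1^2$ variables with bounded weights, and its variance is $n(g+h)$. By Lyapunov's theorem and Chebyshev's inequality,
$$\zeta_1:=\{n/(g+h)\}^{1/2}(\tilde\kappa-\kappa)\to_dN(0,1),\qquad\tilde h=h+o_p(1).$$

Let $e_1=Z/\|Z\|$, $e_2=\tilde h^{-1/2}(G-\tilde\kappa I_n)e_1$ and $\mathbf E=(e_1,e_2)$. The columns of $\mathbf E$ form an orthonormal basis of the span of $Y$ and $WY$, and
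$$S_rY=\|Z\|\mathbf Ex_r,\qquad x_r=(1-d\tilde\kappa,\,-d\tilde h^{1/2})^\top,\qquad|\det(x_r,x_{r'})|=\tilde h^{1/2}|r-r'|. \tag{S.2}$$
For a model $\mathcal M$, define
$$K=K(\mathcal M)=\{\mathbf E^\top(I_n-P_{\mathcal M})\mathbf E\}^{-1},\qquad\eta=-K_{12}/K_{22},\qquad q=K_{11}/K_{22}.$$
Up to a term free of $r$,
$$\ell_{\mathcal M}(r)=\log|S_r|-\frac n2\log(x_r^\top K^{-1}x_r),\qquad K^{-1}\propto\begin{pmatrix}1&\eta\\ \eta&q\end{pmatrix}. \tag{S.3}$$
Differentiation gives $\ell_{\mathcal M}'(\rho)/n=\tilde\kappa-\kappa+\tilde h^{1/2}\eta$.

**Lemma 1.** *Suppose that a random model $\mathcal M$ has $\eta=o_p(1)$ and $q=q_n+o_p(1)$, where $q_n\ge1$ is nonrandom and bounded. Then the maximizer $\widehat r$ of $\ell_{\mathcal M}$ satisfies*
$$\widehat r-\rho=\frac{\tilde\kappa-\kappa+\tilde h^{1/2}\eta}{g+hq_n+o_p(1)},\qquad-\ell''_{\mathcal M}(\widehat r)/n=g+hq_n+o_p(1).$$

*Proof.* By (S.1) and (S.3), uniformly on $\Theta$,
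$$\frac{\ell_{\mathcal M}(r)-\ell_{\mathcal M}(\rho)}n=\frac{\log|S_rS_\rho^{-1}|}n-\frac12\log\{(1-d\kappa)^2+d^2hq_n\}+o_p(1)\le-D(r)+o_p(1).$$
So $\widehat r\to_p\rho$ by (C3). The second derivative of $\log|S_r|$ is $-\mathrm{tr}\{(WS_r^{-1})^2\}$. Hence, at any $r=\rho+o_p(1)$,
$$-\ell''_{\mathcal M}(r)/n=(g+\kappa^2)+(hq_n-\kappa^2)+o_p(1).$$
Apply the mean value theorem to $\ell'_{\mathcal M}(\widehat r)=0$. ∎

**Lemma 2.** *For any random set with $\mathcal M_T\subset\widehat{\mathcal A}\subset\mathcal A$, the matrix $K^0=K(\widehat{\mathcal A})$ satisfies*
$$K^0=\mathrm{diag}(1+\theta,1)+o_p(1),\qquad K^0_{12}=(\theta/n)^{1/2}\zeta_2+o_p(n^{-1/2}).$$
*Here $\zeta_2\sim N(0,1)$ is a function of $\mathcal D$ and is independent of $Z$.*

*Proof.* Let $U=\mathbb X\beta$, and let $P_U$ be the projection onto $U$. Given $(U,\mathcal E)$, the matrix $P_{\mathcal A}-P_U$ projects onto a uniformly distributed subspace of $U^\perp$ of dimension $|\mathcal A|-1$. Therefore
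$$0\preceq\mathbf E^\top(P_{\widehat{\mathcal A}}-P_U)\mathbf E\preceq\mathbf E^\top(P_{\mathcal A}-P_U)\mathbf E=O_p(|\mathcal A|/n)=o_p(n^{-1/2}).$$
Write $U=\theta(1+\theta)^{-1}Z+\sigma\{\theta/(1+\theta)\}^{1/2}\xi$, where $\xi\sim N(0,I_n)$ is independent of $Z$. Set $\zeta_2=e_2^\top\xi$. Then $y=\mathbf E^\top U/\|U\|$ satisfies
$$y_1=\{\theta/(1+\theta)\}^{1/2}+o_p(1),\qquad y_2=\{n(1+\theta)\}^{-1/2}\{\zeta_2+o_p(1)\}.$$
The claim follows from $K^0=I_2+yy^\top/(1-\|y\|^2)+o_p(n^{-1/2})$. ∎

Lemmas 1 and 2 give the variance $V_n^*$ for the true model. Lemma 1 with $K=I_2$ gives $\widehat\rho_0-\rho=O_p(n^{-1/2})$.

We now treat all the screening rules together. Let $F=I_2$ for NW-SIS. For one-directional screening, let $F=ff^\top$ with $f=x_{r_0}/\|x_{r_0}\|$. In each case $\Pi=\mathbf EF\mathbf E^\top$ is a function of $Z$, and the rule keeps the $s$ largest values of
$$t_j=\sqrt n\,\|\Pi\mathbb X_j\|/\|(I_n-\Pi)\mathbb X_j\|.$$
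Let $\widehat{\mathcal A}$ and $\widehat J$ be the retained indices inside and outside $\mathcal A$. Then $m=|\widehat J|$ lies between $s-|\mathcal A|$ and $s$. Unmarked sums and maxima over $j$ run over $\widehat J$.

**Lemma 3.** *Under (C1)–(C5) with (C5.1), $P(\mathcal M_T\subset\widehat{\mathcal A})\to1$ and $\max t_j^2=O_p(\log p)$. If $F=I_2$, then*
$$\sum t_j^2=2sL_1\{1+o_p(1)\},\qquad\sum t_j^4=4s(L_1^2+1)\{1+o_p(1)\},\qquad\sum t_j^8=O_p(sL_1^4).$$
*If $F=ff^\top$ and $L\to\infty$, then $\sum t_j^2=2sL\{1+o_p(1)\}$.*

*Proof.* Each $\mathbb X_j-\mu_j\bar Z$ is independent of $Z$, so $\max_{j\le p}\|\Pi(\mathbb X_j-\mu_j\bar Z)\|^2=O_p(\log p)$. By (S.1), $\|\Pi\bar Z\|\ge c\sqrt n$ with probability tending to one. Outside $\mathcal A$ we have $\mu_j=0$. So by (C4), with probability tending to one, every index in $\mathcal M_T$ outranks every index outside $\mathcal A$. Since $s\ge|\mathcal A|$, the first two claims follow.

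For $j\notin\mathcal A$, the variables $\|\Pi\mathbb X_j\|^2$ are independent chi-squares, and $t_j^2=\|\Pi\mathbb X_j\|^2\{1+o_p(1)\}$ uniformly. By monotonicity, it suffices to consider the $m$ largest chi-squares for a nonrandom $m\sim s$.

If $F=I_2$, half of each chi-square is a standard exponential. The $(m+1)$th largest exponential has mean $\sum_{i=m+1}^{p-|\mathcal A|}i^{-1}=L+o(1)$ and variance at most $1/m$. The $m$ unordered excesses over it are independent standard exponentials. The law of large numbers gives the three relations.

If $F=ff^\top$, the upper bound follows by comparing $\chi_1^2$ with $\chi_2^2$. The lower bound holds because $pP\{\chi_1^2>2(1-\delta)L\}/s\to\infty$ for every $\delta\in(0,1)$. ∎

**Lemma 4.** *Assume (C1)–(C5) with (C5.1), and let $\mathcal F$ be generated by $\mathcal D$ and $t_1,\dots,t_p$. Given $\mathcal F$, the matrix $K$ of the retained model has the law of*
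$$K^0+(B+R)^\top\Omega(B+R),$$
*where $B$ and $R$ have rows $(t_jw_j+\xi_j)^\top$ and $(\upsilon_j-1)t_jw_j^\top$ for $j\in\widehat J$. The following hold.*

*(i) Given $\mathcal F$, the $w_j$ are independent and uniform on the unit sphere of the range of $F$. They are independent of $\{(\xi_j),(\upsilon_j),\Omega\}$. The $\xi_j$ are independent $N(0,K^0-F)$ vectors.*

*(ii) $\|\Omega\|=O_p(1/n)$, $\max(\upsilon_j-1)^2=O_p(\log n/n)$ and $\|R\|_F^2=O_p(n^{-1}\sum t_j^2)$.*

*(iii) With $T=B^\top B$,*
$$B^\top\Omega B=\frac T{n-s}+\frac{T^{1/2}\Psi T^{1/2}}{(n-s)^{3/2}},$$
*where $\Psi=O_p(1)$ is independent of $(\mathcal F,B)$ and $\Psi_{12}\to_dN(0,1)$.*

*Proof.* Given $\mathcal F$, the directions of $\Pi\mathbb X_j$ and $(I_n-\Pi)\mathbb X_j$, $j\in\widehat J$, are independent and uniform. Rescaling a column does not change $K$. So we may replace $\mathbb X_j$ by
$$\upsilon_jt_j\mathbf Ew_j+z_j,\qquad z_j\sim N(0,I_n-\Pi),\qquad\upsilon_j=\|z_j\|/\sqrt n .$$

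Let $\mathbf E_0=(I_n-P_{\widehat{\mathcal A}})\mathbf E$, so that $\mathbf E_0^\top\mathbf E_0=\mathbf E_0^\top\mathbf E=(K^0)^{-1}$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the columns of $(\mathbf E,\mathbb X_{\widehat{\mathcal A}})$. There are $N=n-s+m-2$ of them.

Put $\xi_j=K^0\mathbf E_0^\top z_j$, and let $C$ be the $N\times m$ matrix with columns $O^\top z_j$. Computing covariances shows that $\xi_j\sim N(0,K^0-F)$, and that $C$ is standard normal and independent of $(\xi_j)$.

After $\mathbb X_{\widehat{\mathcal A}}$ is projected out, the columns in $\widehat J$ become $\mathbf E_0(B+R)^\top+OC$. Thus, for $x\in\mathbb R^2$,
$$x^\top K^{-1}x=\min_{b\in\mathbb R^m}\big[\|\mathbf E_0\{x-(B+R)^\top b\}\|^2+\|Cb\|^2\big].$$
The Woodbury identity gives the representation, with $\Omega=(C^\top C)^{-1}$. Part (i) holds by construction. Part (ii) follows from (F1) and $\limsup s/n<1$.

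By (F2), $B^\top\Omega B=T^{1/2}A^{-1}T^{1/2}$, where $A\sim W_2(n-s,I_2)$ is independent of $(\mathcal F,B)$. Take $\Psi=(n-s)^{1/2}\{(n-s)A^{-1}-I_2\}$. Part (iii) follows from the central limit theorem and the delta method. ∎

### S2. Proof of Proposition 1

Let $P$ be the true law and $Q$ the law after replacement. Put $\pi=n^2/p$, $\epsilon=n^{-10}$, $u=(2\log p)^{1/2}$ and
$$\mathcal C=\{x\in\mathbb R^n:\|\mathbf E^\top x\|^2\ge c_n\|x\|^2\}.$$
Under $Q$, given $\mathcal D$, each $j\notin\mathcal A$ belongs to $J$ independently with probability $\pi$. The likelihood ratio of $(\mathcal D,J,\mathbb X_J)$ is
$$\Lambda=\Lambda_0\,\frac{P(\mathbb X_k\notin\mathcal C\text{ for all }k\notin\mathcal B\mid\mathbb X_{\mathcal B},\mathcal E)}{(1-\pi)^{p-|\mathcal B|}},\qquad\mathcal B=\mathcal A\cup J. \tag{S.4}$$
In this formula $\mathcal B$ is treated as a fixed set. The factor $\Lambda_0$ is the ratio at $\mathbb X_{\mathcal B}$ of the Gaussian densities with row covariances $\Sigma_{\mathcal{BB}}$ and $\Sigma_0=\mathrm{diag}(\Sigma_{\mathcal{AA}},I_{|J|})$.

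The total variation distance is $E_Q(1-\Lambda)_+$. It therefore suffices to show that $\Lambda\ge1-o(1)$ on an event with $Q$-probability tending to one. We enlarge $a_\tau$ finitely many times below.

*Step 1: a good event.* For $j,k\notin\mathcal A$ with $j\ne k$, say that $k$ is linked to $j$ if $|\Sigma_{jk}|>\epsilon$. Say that $k$ is linked to $\mathcal A$ if $\|\Sigma_{\mathcal Ak}\|>\epsilon$. Each row of $\Sigma$ has norm at most $1/\tau$. So at most $n^{21}$ indices are linked to any one $j$, and at most $n^{21}$ are linked to $\mathcal A$.

Let $M_k^0=\mathbb X_{\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal Ak}$. With $Q$-probability tending to one, the following hold.

1. $|J|\le2n^2$ and $\|\Sigma_{\mathcal{BB}}-\Sigma_0\|_F\le\epsilon$.
2. No $k\notin\mathcal B$ is linked to two elements of $J$, or to both $\mathcal A$ and an element of $J$.
3. Uniformly in $j\in J$, $\|\mathbb X_j\|^2=n\{1+o(1)\}$ and $\|\mathbf E^\top\mathbb X_j\|\le\{1+o(1)\}u$. The singular values of $\mathbb X_{\mathcal A}\Sigma_{\mathcal{AA}}^{-1/2}$ are $\sqrt n\{1+o(1)\}$.
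4. $\|\mathbf E^\top M_k^0\|\le u/2$ for every $k$ linked to $\mathcal A$.

For item 1, $E_Q\|\Sigma_{\mathcal{BB}}-\Sigma_0\|_F^2\le\tau^{-2}(2|\mathcal A|\pi+p\pi^2)=O(n^4/p)$. Item 2 fails with probability at most $p(n^{21}\pi)^2+n^{42}\pi=O(n^{46}/p)$. Item 3 follows from (F1), the $\chi_2^2$ tail and a union bound.

For item 4, $M_k^0-\mu_k\bar Z$ is independent of $Z$ and has i.i.d. normal entries with variance at most one. A union bound over $n^{21}$ indices gives
$$\|\mathbf E^\top M_k^0\|\le\{1/2+o(1)\}(\log p)^{1/2}+7(\log n)^{1/2}\le u/2 .$$

We work on this event from now on. There $\|\mathbb X_{\mathcal B}\|_F^2=O(n^3)$, so
$$|\log\Lambda_0|=O\{\epsilon(n|\mathcal B|+\|\mathbb X_{\mathcal B}\|_F^2)\}=o(1).$$
The denominator in (S.4) is at most $\exp\{-n^2+o(1)\}$.

*Step 2: one remaining column.* In Steps 2 and 3, probabilities are under $P$, given $(\mathbb X_{\mathcal B},\mathcal E)$. For $k\notin\mathcal B$, we have $\mathbb X_k\sim N(M_k,v_kI_n)$, where
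$$M_k=\mathbb X_{\mathcal B}\Sigma_{\mathcal{BB}}^{-1}\Sigma_{\mathcal Bk},\qquad v_k=1-\Sigma_{k\mathcal B}\Sigma_{\mathcal{BB}}^{-1}\Sigma_{\mathcal Bk}\in[\tau,1].$$
Let $\pi_k=P(\mathbb X_k\in\mathcal C)$.

Replace $\Sigma_{\mathcal{BB}}$ by $\Sigma_0$, and set the unlinked parts of $\Sigma_{\mathcal Bk}$ to zero. This changes $(M_k,v_k)$ by $O(n^{5/2}\epsilon)$. By item 2, the resulting pair is one of
$$(0,1),\qquad(M_k^0,\ 1-\Sigma_{k\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal Ak}),\qquad(\Sigma_{jk}\mathbb X_j,\ 1-\Sigma_{jk}^2)\ \text{ for some }j\in J.$$
Since $|\Sigma_{jk}|\le1-\tau$, items 3 and 4 give, uniformly in $k$,
$$\|M_k\|^2+nv_k=n\{1+o(1)\},\qquad\|\mathbf E^\top M_k\|\le\{1-\tau+o(1)\}u .$$

Also $nc_n\sim2\log(p/n^2)$, so $(nc_n)^{1/2}\ge(1-\tau/4)u$. Thus $\mathbb X_k\in\mathcal C$ implies that either $\|\mathbb X_k\|\le(1-\tau/4)\sqrt n$ or $\|\mathbf E^\top(\mathbb X_k-M_k)\|\ge\tau u/3$. By Gaussian concentration and $\log p=o(n)$,
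$$\max_k\pi_k\le e^{-cn}+p^{-\tau^2/9}\le2p^{-\tau^2/9}. \tag{S.5}$$

At most $n^{23}$ indices have $\|\Sigma_{\mathcal Bk}\|>\epsilon$. For the others, $\|M_k\|=O(n^{3/2}\epsilon)$ and $1-v_k=O(\epsilon^2)$. On the ball $\|x\|\le2\sqrt n$, their density is then at most $1+O(n^{-8})$ times the standard normal density. So they satisfy $\pi_k\le\pi\{1+O(n^{-8})\}+e^{-cn}$. Together with (S.5), this gives
$$\sum_{k\notin\mathcal B}\pi_k\le n^2+o(1). \tag{S.6}$$

*Step 3: all remaining columns.* Their conditional row covariance is a Schur complement of $\Sigma$, so it dominates $\tau I$. We may therefore write $\mathbb X_k=\mathbb X_k'+\sqrt\tau\,\mathbb X_k''$, where the $\mathbb X_k''$ are independent standard normal vectors, independent of $\mathbb X'$.

Let $\pi_k^*=P(\mathbb X_k\in\mathcal C\mid\mathbb X')$. Applying (F3) with $t=1-\tau/v_k\le1-\tau$ gives $E\pi_k^{*2}\le\pi_k^{1+\tau/2}$. By (S.5) and (S.6), $E\sum_k\pi_k^{*2}\le n^{-6}$. Hence the event $\mathcal H=\{\sum_k\pi_k^{*2}\le n^{-3}\}$ has probability at least $1-n^{-3}$.

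Using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, and then Jensen's inequality given $\mathcal H$,
$$E\prod_k(1-\pi_k^*)\ge P(\mathcal H)\exp\Big\{-\frac{\sum_k\pi_k}{P(\mathcal H)}-n^{-3}\Big\}\ge\exp\{-n^2-o(1)\}.$$
The left side is the numerator in (S.4). Hence $\Lambda\ge1-o(1)$. ∎

*Reduction to (C5.1).* Suppose that at least $s$ indices $j\in J$ satisfy $\|\Pi\mathbb X_j\|^2\ge c_n\|\mathbb X_j\|^2$. Then the retained model lies in $\mathcal A\cup J$, and its profile likelihood is a function of $(\mathcal D,J,\mathbb X_J)$.

Under $Q$, each $j\notin\mathcal A$ satisfies this inequality independently. With $\phi$ a uniform angle, it does so with probability at least
$$Q(\widehat{\mathbf R}_j^2\ge c_n+1/n)\,Q(\sin^2\phi\le1/n)\ge c\pi n^{-1/2}.$$
The expected count is thus at least $cn^{3/2}$, and the event has $Q$-probability tending to one. The law $Q$ satisfies (C1)–(C5) with (C5.1) and the same $\theta$. By Proposition 1, it suffices to prove all remaining statements under (C5.1).

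### S3. Proof of Theorem 1 and Its Corollaries

Since $n+sL\asymp\max(n,sL_1)$, the second term of (2.3) has order $\min(sL_1^2/n,n/s)$. The first term has order $s/(n+sL)$, which is no larger. Thus
$$\Delta_n\asymp\min(sL_1^2/n,\ n/s),\qquad\mathcal I_n\asymp1. \tag{S.7}$$
We apply Lemma 4 with $F=I_2$.

*Step 1: the matrix $T$.* Let $\Gamma=K^0-I_2=\mathrm{diag}(\theta,0)+o_p(1)$. Given $\mathcal F$, $T$ is a sum of independent matrices, with mean $\frac12\sum t_j^2I_2+m\Gamma$. By Lemma 3, its entries have conditional variances $O_p(sL_1^2)$. Hence
$$T=sL_1\{\mathrm{diag}(1+\theta/L_1,\,1)+o_p(1)\}. \tag{S.8}$$
Since $Ew_{j1}^2=1/2$ and $E(w_{j1}w_{j2})^2=1/8$,
$$\mathrm{var}(T_{12}\mid\mathcal F)=\sum\Big\{\frac{t_j^4}8+\frac{t_j^2}2\mathrm{tr}(\Gamma)+\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2\Big\}=\omega_n^2\{1+o_p(1)\},$$
where $\omega_n^2=s\{(L_1^2+1)/2+\theta L_1\}$. The conditional fourth moments of the summands add up to $O_p(sL_1^4)=o_p(\omega_n^4)$. By Lyapunov's theorem,
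$$T_{12}=mK_{12}^0+\omega_n\zeta_3,$$
where the conditional law of $\zeta_3$ given $\mathcal F$ converges in probability to $N(0,1)$.

*Step 2: the terms involving $R$.* We have $\|B\|_F^2=O_p(sL_1)$ and $\|R\|_F^2=O_p(sL_1/n)$. So $R^\top\Omega B=O_p(sL_1n^{-3/2})$ and $R^\top\Omega R=O_p(sL_1n^{-2})$. These bounds suffice for the diagonal entries of $K$.

For the off-diagonal entry, write
$$(R^\top\Omega B)_{12}=\sum(\upsilon_j-1)t_jw_{j1}(\Omega B)_{j2}.$$
The signs of the $w_{j1}$ are independent and symmetric. They are also independent of the $|w_{j1}|$ and of all other factors in this sum. The second moment over these signs is at most
$$\max\{(\upsilon_j-1)^2t_j^2\}\,\|\Omega\|^2\|B\|_F^2=O_p(n^{-3}sL_1\log n\log p)=o_p(sL_1^2/n^2),$$
because $\log p\le L_1(1+\log n)$. The same argument applies to $(R^\top\Omega B)_{21}$. So $R$ contributes $o_p(\sqrt sL_1/n)$ to $K_{12}$.

*Step 3: the matrix $K$.* Lemmas 2 and 4, together with (S.8), give
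$$(n-s)K_{11}=(n+sL+n\theta)\{1+o_p(1)\},\qquad(n-s)K_{22}=(n+sL)\{1+o_p(1)\}.$$
Thus $q=1+\gamma_n+o_p(1)$. Since $n-s+m\sim n$, we also obtain
$$(n-s)K_{12}=(n\theta)^{1/2}\zeta_2+\omega_n\zeta_3+s\Big\{\frac{L_1(L_1+\theta)}{n-s}\Big\}^{1/2}\Psi_{12}+o_p(\sqrt n+\sqrt sL_1).$$
The squares of the three coefficients add up to
$$\frac{n\theta(n+sL)}{n-s}+\frac s2\Big(1+\frac{n+s}{n-s}L_1^2\Big)=\frac{(n+sL)^2}n(\gamma_n+\Delta_n).$$
This has order $n+sL_1^2$, so the remainder is negligible.

The variable $\zeta_1$ is a function of $Z$, and $\zeta_2$ is independent of $Z$. Both are $\mathcal F$-measurable. By Step 1 and Lemma 4(iii), $(\zeta_1,\zeta_2,\zeta_3,\Psi_{12})\to_dN(0,I_4)$. Arguing along subsequences on which the normalized coefficients converge, we get
$$\frac{\sqrt n(\tilde\kappa-\kappa+\tilde h^{1/2}\eta)}{\{g+h+h(\gamma_n+\Delta_n)\}^{1/2}}\to_dN(0,1).$$
By (S.7), $\eta=O_p(s^{-1/2})=o_p(1)$. Lemma 1 with $q_n=1+\gamma_n$ now gives Theorem 1. ∎

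*Proof of Corollary 1.* Part (a) follows from (S.7). For (b), note that $V_n\ge V_n^*+c\Delta_n$. By (S.7), $\Delta_n\to0$ exactly when $sL_1^2=o(n)$, and then $\gamma_n-\theta\to0$. For (c), we have $L_1\asymp\log p$, and the two terms in the minimum have product $L_1^2$. Part (d) follows from (2.3) with $L\to\infty$. ∎

*Proof of Corollary 2.* Lemma 1 gives $\widehat{\mathcal I}=\mathcal I_n+o_p(1)$. By (C3), $g$ and $h$ are uniformly Lipschitz in $\rho$. So $\widehat g-g$, $\widehat h-h$ and $\widehat\Delta-\Delta_n$ are $o_p(1)$, and $\widehat V/V_n\to_p1$. The claims follow from Theorem 1 and (S.7). ∎

### S4. Proof of Theorem 2

Now $F=ff^\top$, $w_j=\pm f$ and $L\to\infty$. Let $f_\perp$ be a unit vector orthogonal to $f$. Conditional second moments give
$$T=\Big(\sum t_j^2\Big)ff^\top+m(K^0-ff^\top)+O_p\{(sL)^{1/2}\}. \tag{S.9}$$
By Lemmas 3 and 4,
$$K=K^0+\lambda_n\{ff^\top+o_p(1)\}. \tag{S.10}$$

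*Part (a).* By (S.2),
$$-\tilde h^{1/2}f_1f_2=\frac{hd_0(1-d_0\kappa)}{(1-d_0\kappa)^2+d_0^2h}+o_p(1).$$
By (S.1), the leading term is bounded away from zero. Passing to subsequences, it suffices to consider three cases.

If $\lambda_n\to0$, then $q=1+\theta+o_p(1)$ and $\eta=-\lambda_n\{f_1f_2+o_p(1)\}+O_p(n^{-1/2})$. Lemma 1 gives the stated expansion.

If $\lambda_n\asymp1$, then $|\ell'(\rho)|/n\ge c$ with probability tending to one. The eigenvalues of $K$ and the norms $\|x_r\|$ are bounded above and below, so $\sup_\Theta|\ell''|/n$ is bounded. Thus $\ell$ has no stationary point in a fixed neighborhood of $\rho$, and $\check\rho$ is inconsistent.

If $\lambda_n\to\infty$, the adjugate of $K/\lambda_n$ is $f_\perp f_\perp^\top+o_p(1)$. Up to a term free of $r$, and uniformly on $\Theta$,
$$\ell(r)/n=n^{-1}\log|S_r|-\tfrac12\log\{(f_\perp^\top x_r)^2+o_p(1)\}.$$
The first term is bounded. By (S.2), $|f_\perp^\top x_r|=\tilde h^{1/2}|r-r_0|/\|x_{r_0}\|$. So the right side tends to $+\infty$ at $r_0$ and stays bounded outside any fixed neighborhood of $r_0$. Hence $\check\rho\to_pr_0$.

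*Part (b).* Since $r_0=\widehat\rho_0$, we have $f_2=O_p(n^{-1/2})$. Lemma 2 then gives $f^\top K^0f_\perp=O_p(n^{-1/2})$, and (S.9) gives $f^\top Tf_\perp=O_p\{(sL)^{1/2}\}$. Moreover, $\|Bf\|^2=O_p(sL)$, $\|Bf_\perp\|^2=O_p(s)$ and $Rf_\perp=0$. Lemma 4 and (S.10) yield
$$f^\top Kf_\perp=O_p\{n^{-1/2}(1+\lambda_n^{1/2})\},\qquad f^\top Kf-f_\perp^\top Kf_\perp=(\theta+\lambda_n)\{1+o_p(1)\}.$$
Hence the angle $\psi$ between the line through $f$ and the leading eigenspace of $K$ is $O_p(n^{-1/2})$.

Put $y_r=x_r/\|x_r\|$, so that $\ell(r)=\ell_\emptyset(r)-(n/2)\log(y_r^\top K^{-1}y_r)$. We have $\ell(\check\rho)\ge\ell(\widehat\rho_0)$ and $\ell_\emptyset(\check\rho)\le\ell_\emptyset(\widehat\rho_0)$. Therefore
$$y_{\check\rho}^\top K^{-1}y_{\check\rho}\le f^\top K^{-1}f .$$
So the line through $y_{\check\rho}$ is within angle $\psi$ of the leading eigenspace, and within $2\psi$ of the line through $f$. By (S.2), $\check\rho-\widehat\rho_0=O_p(n^{-1/2})$. Since $\widehat\rho_0-\rho=O_p(n^{-1/2})$, the result follows. ∎
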